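# A Short Proof of the Augmented Lagrangian Characterization of Variational Sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the minimization of $f_0(x)+g(F(x))$ in finite dimensions, with $f_0$ and $F$ of class $\mathcal C^1$ and $g$ closed proper convex, Rockafellar showed that variational sufficiency at a stationary primal-dual pair is equivalent to local convexity-concavity of an augmented Lagrangian. He showed also that the strong condition corresponds to adding either uniform strong convexity or augmented tilt stability. Both theorems are proved here in their original generality without conjugate functions, extended-valued saddle functions or minimax theory. The first comes from comparing functions that touch from below. The second is reduced to the first by subtracting a quadratic from $f_0$, after which tilt stability takes two elementary estimates. The reduction also gives an exact relation between the moduli of strong convexity on the two sides.

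**Keywords:** *variational sufficiency, variational convexity, augmented Lagrangians, generalized nonlinear programming, local saddle points, tilt stability*

## 1 Introduction

A $\mathcal C^2$ function is convex near any point where its Hessian is positive-definite, so the textbook test for an unconstrained local minimum is also a test for local convexity. Rockafellar [10] found the counterpart of this for problems with constraints and nonsmooth terms. There the convexity resides in the augmented Lagrangian, and the test that detects it is variational sufficiency. Our purpose is to give a more elementary proof of this main result of [10], in both its plain form [10, Theorem 1] and its strong form [10, Theorem 2].

The problem is to

$$
\text{minimize } \varphi(x,u) \text{ subject to } u=0, \quad\text{where } \varphi(x,u)=f_0(x)+g(F(x)+u). \tag{$P$}
$$

Throughout, $f_0:\mathbb R^n\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^m$ are $\mathcal C^1$, and $g$ is closed proper convex on $\mathbb R^m$. No constraint qualification is imposed. For $r>0$, the augmented objective and the augmented Lagrangian are

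$$
\varphi_r(x,u)=\varphi(x,u)+\tfrac r2|u|^2,\qquad l_r(x,y)=\inf_u\{\varphi_r(x,u)-y\cdot u\}, \tag{1.1}
$$

where $|\cdot|$ is the Euclidean norm. As an infimum of affine functions, $l_r(x,\cdot)$ is always concave.

We write $\partial f$ for the general (limiting) subgradients of [12, 8.3]. The proofs use only the following textbook facts.

**(A)** For a proper convex function, $\partial f$ is the subdifferential of convex analysis [12, 8.12]. If $q$ is $\mathcal C^1$, then $\partial(f+q)=\partial f+\nabla q$ [12, 8.8(c)]. If $G$ is $\mathcal C^1$ with surjective Jacobian, then $\partial(g\circ G)(w)=\nabla G(w)^*\partial g(G(w))$ [12, 10.7].

**(B)** The minimum in $g^r(a)=\min_b\{g(b)+\frac r2|b-a|^2\}$ is attained at a unique $b$. The function $g^r$ is differentiable with $\nabla g^r(a)=r(a-b)$, and $\nabla g^r$ is Lipschitz continuous with constant $r$ (Moreau [6]; see also [12, 2.26]).

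**(C)** For $s\ge0$, call $h$ *$s$-convex* if $h-\frac s2|\cdot|^2$ is convex. Subgradients $z\in\partial h(w)$ and $z'\in\partial h(w')$ then satisfy

$$
h(w')\ge h(w)+z\cdot(w'-w)+\tfrac s2|w'-w|^2,\qquad (z'-z)\cdot(w'-w)\ge s|w'-w|^2 .
$$

A $\mathcal C^1$ function is $s$-convex on a convex set if and only if its gradients satisfy the first inequality on that set, and they then satisfy the second.

These facts link $\varphi_r$ to $l_r$ by a known calculation, cf. [10, (1.15)], which we include. With $a=F(x)+r^{-1}y$ and $b=F(x)+u$, completing the square gives

$$
\varphi_r(x,u)-y\cdot u=f_0(x)+g(b)+\tfrac r2|b-a|^2-\tfrac1{2r}|y|^2 .
$$

By (B), the infimum in (1.1) is attained at a unique $u=U(x,y)$, and $\nabla g^r(a)=y-rU(x,y)$. Moreover $l_r(x,y)=f_0(x)+g^r(a)-\frac1{2r}|y|^2$. Hence $l_r$ is $\mathcal C^1$, with

$$
\nabla_y l_r(x,y)=-U(x,y),\qquad \nabla_x l_r(x,y)=\nabla f_0(x)+\nabla F(x)^*\nabla g^r(F(x)+r^{-1}y). \tag{1.2}
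$$

By (A), the relation $(v,y)\in\partial\varphi_r(x,u)$ means that $y-ru\in\partial g(F(x)+u)$ and $v=\nabla f_0(x)+\nabla F(x)^*(y-ru)$. The first of these conditions says that $u$ solves the convex minimization problem in (1.1). Therefore

$$
(v,y)\in\partial\varphi_r(x,u)\iff u=U(x,y)\ \text{ and }\ v=\nabla_x l_r(x,y). \tag{1.3}
$$

**First-order condition.** *From now on, $\bar x$ and $\bar y$ are fixed and satisfy $(0,\bar y)\in\partial\varphi(\bar x,0)$. Since $\partial\varphi(\bar x,0)=\partial\varphi_r(\bar x,0)$, this means by (1.2) and (1.3) that $\nabla l_r(\bar x,\bar y)=(0,0)$ for every $r>0$.*

Variational convexity was introduced in [8], with roots in the study of tilt stability [7], and variational sufficiency was introduced in [9]. The theory in [10] has since been applied to multiplier methods [11] and developed further in [1], [5], [13]. The versions on manifolds in [14] are deduced from the two theorems considered here. Related characterizations through the Moreau envelope in all variables appear in [3], [4].

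The only earlier proofs of the two theorems known to us are those in [10]. The first uses, in both directions, the conjugacy between convex functions and extended-valued convex-concave functions together with its subgradient rule [12, 11.48]. The second passes to full conjugates and uses the duality between strong convexity and Lipschitz gradients, inf-convolution, and a minimax theorem [12, 12.60, 11.40, 11.52].

We retain from [10] the choice of the function (2.4) below, but none of that machinery. Section 2 proves the plain theorem from the subgradient inequality and Fermat's rule. Section 3 obtains the strong theorem from the plain one. The second-derivative criteria that [10] goes on to derive from these theorems are not treated.

## 2 Variational sufficiency and local saddle points

Let $\bar w=(\bar x,0)$ and $\bar z=(0,\bar y)$, and let $f$ be a function with $\bar z\in\partial f(\bar w)$. We call $\psi$ a *model* of $f$ if there are open convex neighborhoods $\mathcal W$ of $\bar w$ and $\mathcal Z$ of $\bar z$ such that

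$$
\begin{array}{l}
\psi \text{ is proper and lsc on } \mathcal W, \text{ with } \psi\le f \text{ there},\\[2pt]
[\mathcal W\times\mathcal Z]\cap\operatorname{gph}\partial\psi=[\mathcal W\times\mathcal Z]\cap\operatorname{gph}\partial f,\\[2pt]
\psi(w)=f(w)\ \text{ for all } (w,z) \text{ in this intersection.}
\end{array} \tag{2.1}
$$

Variational convexity of $\varphi_r$, as formulated in [10, (2.2)], is the existence of a convex model. For $r>0$ and $s\ge0$, the two properties to be compared are:

- $(V_{r,s})$: the function $\varphi_r$ has an $s$-convex model.
- $(L_{r,s})$: there is a closed convex neighborhood $\mathcal X\times\mathcal Y$ of $(\bar x,\bar y)$ such that $l_r(\cdot,y)$ is $s$-convex on $\mathcal X$ for every $y\in\mathcal Y$.

**Definition** (variational sufficiency [9], [10]). *The variational sufficient condition is that $(V_{r,0})$ holds for some $r>0$. The strong variational sufficient condition is that $(V_{r,s})$ holds for some $r>0$ and $s>0$.*

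Models can be shifted. If $q$ is $\mathcal C^1$ with $\nabla q(\bar w)=0$, then

$$
\psi \text{ is a model of } f\quad\Longrightarrow\quad \psi+q \text{ is a model of } f+q. \tag{2.2}
$$

Indeed, take open convex neighborhoods $\mathcal W'\subset\mathcal W$ of $\bar w$ and $\mathcal Z'$ of $\bar z$ so small that $z-\nabla q(w)\in\mathcal Z$ for all $(w,z)\in\mathcal W'\times\mathcal Z'$. By the sum rule in (A), the requirements on $\psi+q$ and $f+q$ at $(w,z)$ are those on $\psi$ and $f$ at $(w,z-\nabla q(w))$, which hold. The choice $q(x,u)=\frac{\rho-r}2|u|^2$ shows that

$$
(V_{r,s})\ \Longrightarrow\ (V_{\rho,s})\quad\text{for all } \rho\ge r. \tag{2.3}
$$

**Theorem 1** (hidden convexity; Rockafellar [10, Theorem 1]). *Let $\bar x$ and $\bar y$ satisfy the first-order condition in $(P)$. Then $(V_{r,0})\Leftrightarrow(L_{r,0})$ for each $r>0$. Consequently, variational sufficiency is equivalent to $l_r$ being convex-concave on some closed convex neighborhood $\mathcal X\times\mathcal Y$ of $(\bar x,\bar y)$, whether this is asked for one $r>0$ or for each sufficiently large $r$. On any such neighborhood, $(\bar x,\bar y)$ is a saddle point:*

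$$
l_r(\bar x,y)\le l_r(\bar x,\bar y)\le l_r(x,\bar y)\quad\text{for all } x\in\mathcal X,\ y\in\mathcal Y .
$$

**Proof.** Suppose $\psi$ is a convex model of $\varphi_r$. Because $\nabla l_r$ is continuous and vanishes at $(\bar x,\bar y)$, that pair has a closed convex neighborhood $\mathcal X\times\mathcal Y$ on which $(x,U(x,y))\in\mathcal W$ and $(\nabla_x l_r(x,y),y)\in\mathcal Z$. Given $x,x'\in\mathcal X$ and $y\in\mathcal Y$, put $u=U(x,y)$, $u'=U(x',y)$ and $v=\nabla_x l_r(x,y)$. By (1.3) and (2.1), we have $(v,y)\in\partial\psi(x,u)$ and $\psi(x,u)=\varphi_r(x,u)$. Hence

$$
\begin{aligned}
l_r(x',y)=\varphi_r(x',u')-y\cdot u'&\ge\psi(x',u')-y\cdot u'\\
&\ge\psi(x,u)-y\cdot u+v\cdot(x'-x)=l_r(x,y)+v\cdot(x'-x).
\end{aligned}
$$

By (C), this is $(L_{r,0})$.

Now suppose $(L_{r,0})$ holds. Take $\mathcal W=(\operatorname{int}\mathcal X)\times\mathbb R^m$ and $\mathcal Z=\mathbb R^n\times\operatorname{int}\mathcal Y$, and define on $\mathcal W$

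$$
\psi=\sup_{y\in\mathcal Y}\theta_y,\quad\text{where }\ \theta_y(x,u)=l_r(x,y)+y\cdot u. \tag{2.4}
$$

Each $\theta_y$ is convex and $\mathcal C^1$, and $\theta_y\le\psi\le\varphi_r$ by (1.1). Thus $\psi$ is convex, lsc and proper. Where $u=U(x,y)$, the three functions have the same value, so an affine support to a lower one at $(x,u)$ also supports the higher ones. For $(x,u)\in\mathcal W$ and $y\in\mathcal Y$, this gives

$$
u=U(x,y)\ \Longrightarrow\
\begin{cases}
\theta_y(x,u)=\psi(x,u)=\varphi_r(x,u),\\
(\nabla_x l_r(x,y),y)\in\partial\psi(x,u)\subset\partial\varphi_r(x,u).
\end{cases} \tag{2.5}
$$

Let $(x,u)\in\mathcal W$ and $(v,y)\in\mathcal Z$. If $(v,y)\in\partial\varphi_r(x,u)$, then (1.3) and (2.5) yield $(v,y)\in\partial\psi(x,u)$ and $\psi(x,u)=\varphi_r(x,u)$. If instead $(v,y)\in\partial\psi(x,u)$, apply the subgradient inequality at $(x,u')$ with $u'=U(x,y)$:

$$
\psi(x,u)\le\psi(x,u')+y\cdot(u-u')=\theta_y(x,u')+y\cdot(u-u')=\theta_y(x,u).
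$$

The supremum defining $\psi(x,u)$ is therefore attained at the interior point $y$ of $\mathcal Y$, and Fermat's rule gives $\nabla_y l_r(x,y)+u=0$. Thus $u=U(x,y)$, and (2.5) yields $(v,y)\in\partial\varphi_r(x,u)$. This verifies (2.1), so $(V_{r,0})$ holds.

The passage from one $r$ to all larger ones is (2.3), and concavity in $y$ is automatic. The saddle point inequalities hold because $\nabla l_r(\bar x,\bar y)=(0,0)$ and $l_r$ is convex-concave on $\mathcal X\times\mathcal Y$. □

## 3 Strong variational sufficiency and tilt stability

The strong condition also controls the minimizers of the augmented Lagrangian, in the following sense.

**Definition** (augmented tilt stability [10]). *Let $l_r$ be convex-concave on a closed convex neighborhood $\mathcal X\times\mathcal Y$ of $(\bar x,\bar y)$. Augmented tilt stability means that*

$$
M_r(v,y)=\operatorname*{argmin}_{x\in\mathcal X}\{l_r(x,y)-v\cdot x\}
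$$

*is single-valued and Lipschitz continuous on $\mathcal V\times\mathcal Y$ for some neighborhood $\mathcal V$ of $0$.*

Subtracting a quadratic is the standard way to pass from strong convexity to convexity, and it is used for variational convexity in [3], [4]. A shift in $u$ alone appears in [10]. The point here is that the shift in $(x,u)$ keeps us within the class of problems $(P)$: its $x$ part is absorbed by $f_0$, and its $u$ part by $r$. Theorem 1 can therefore be applied as it stands.

The two estimates for $M_r$ below also have precedents. The first is the usual one for strongly monotone variational inequalities. The second is a direct form, for smooth convex functions, of the passage from tilt stability to uniform quadratic growth; compare [2], [7] and [12, 12.60].

**Theorem 2** (hidden strong convexity; Rockafellar [10, Theorem 2], with the moduli made explicit). *Let $\bar x$ and $\bar y$ satisfy the first-order condition in $(P)$. Then*

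$$
(L_{r,s})\iff(V_{r+s,s})\qquad\text{for all } r>0,\ s>0, \tag{3.1}
$$

*and the following are equivalent:*

(a) *the strong variational sufficient condition holds;*

(b) *for some $r>0$, property $(L_{r,s})$ holds with some $s>0$;*

(c) *for some $r>0$, there is a closed convex neighborhood of $(\bar x,\bar y)$ on which $l_r$ is convex-concave and augmented tilt stability holds.*

*In* (b) *and* (c), *"some $r>0$" can be replaced by "each sufficiently large $r$."*

*Moreover, if $(L_{r,s})$ holds with $s>0$, then $s^{-1}$ is a Lipschitz constant, on suitable neighborhoods, for $M_r$ with respect to $v$, and for $M_\rho$ with respect to $(v,y)$ whenever $\rho\ge r+s$.*

**Proof.** *Equivalence of* (a) *and* (b). Replace $f_0$ by $\tilde f_0=f_0-\frac s2|\cdot-\bar x|^2$, and mark the objects of the new problem with tildes. The first-order condition is unaffected, and

$$
\tilde l_r(x,y)=l_r(x,y)-\tfrac s2|x-\bar x|^2,\qquad \tilde\varphi_r=\varphi_{r+s}-q\quad\text{for }\ q(w)=\tfrac s2|w-\bar w|^2 .
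$$

A function $\psi$ is $s$-convex exactly when $\psi-q$ is convex. Using in turn the formula for $\tilde l_r$, Theorem 1, and (2.2) with $\pm q$, we get

$$
(L_{r,s})\iff(\tilde L_{r,0})\iff(\tilde V_{r,0})\iff(V_{r+s,s}).
$$

This proves (3.1). Together with (2.3), it shows that (a) is equivalent to (b) and that $(L_{r,s})$ persists as $r$ increases. We next prove that (b) and (c) are equivalent for each fixed $r$, which also settles the claim about large $r$.

*From* (b) *to* (c). Shrink $\mathcal X$ to be compact, and let $c$ be the maximum of the operator norm of $\nabla F$ on $\mathcal X$. Strong convexity makes $M_r$ single-valued on $\mathbb R^n\times\mathcal Y$. Let $x=M_r(v,y)$, $x'=M_r(v',y')$ and $d=x'-x$. Optimality over the convex set $\mathcal X$ gives $\nabla_x l_r(x,y)\cdot d\ge v\cdot d$ and $\nabla_x l_r(x',y')\cdot d\le v'\cdot d$. Then, by (C),

$$
s|d|^2\le[\nabla_x l_r(x',y)-\nabla_x l_r(x,y)]\cdot d\le[v'-v+\nabla_x l_r(x',y)-\nabla_x l_r(x',y')]\cdot d .
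$$

By (1.2) and (B), the mapping $\nabla_x l_r(x',\cdot)$ is Lipschitz continuous with constant $c$. Hence

$$
|M_r(v',y')-M_r(v,y)|\le s^{-1}\big(|v'-v|+c\,|y'-y|\big). \tag{3.2}
$$

This gives (c), with the constant $s^{-1}$ in $v$.

*From* (c) *to* (b). Let $\kappa>0$ be a Lipschitz constant for $M_r$ on $\mathcal V\times\mathcal Y$. Choose a closed convex neighborhood $\mathcal X'\times\mathcal Y'\subset\mathcal X\times\mathcal Y$ of $(\bar x,\bar y)$ so small that, for all $x,x'\in\mathcal X'$ and $y\in\mathcal Y'$, the vectors

$$
v=\nabla_x l_r(x,y)\quad\text{and}\quad v'=v+\tfrac1{2\kappa}(x'-x)
$$

lie in $\mathcal V$. Convexity gives $x=M_r(v,y)$, so the point $\hat x=M_r(v',y)$ satisfies $|\hat x-x|\le\frac12|x'-x|$. The minimizing properties of $\hat x$ and $x$ imply

$$
l_r(x',y)\ge l_r(\hat x,y)+v'\cdot(x'-\hat x),\qquad l_r(\hat x,y)\ge l_r(x,y)+v\cdot(\hat x-x).
$$

Adding these, we obtain

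$$
l_r(x',y)-l_r(x,y)-v\cdot(x'-x)\ge(v'-v)\cdot(x'-\hat x)\ge\tfrac1{4\kappa}|x'-x|^2 .
$$

By (C), property $(L_{r,s})$ holds with $s=1/(2\kappa)$.

*The joint constant.* Suppose $(L_{r,s})$ holds and $\rho\ge r+s$. By (3.1) and (2.3), we have both $(L_{\rho,s})$, say on $\mathcal X\times\mathcal Y$ with $\mathcal X$ compact, and $(V_{\rho,s})$, say with model $\psi$. The mapping $M_\rho$ is continuous by (3.2), and $M_\rho(0,\bar y)=\bar x$.

For $z=(v,y)$ near $\bar z$, the point $x=M_\rho(z)$ is therefore interior to $\mathcal X$, so that $v=\nabla_x l_\rho(x,y)$. Also $w=(x,-\nabla_y l_\rho(x,y))$ is near $\bar w$. Then $z\in\partial\psi(w)$ by (1.3) and (2.1). For two such points $z$ and $z'$, (C) yields

$$
|M_\rho(z')-M_\rho(z)|\le|w'-w|\le s^{-1}|z'-z|. \qquad\square
$$

The statement about $s^{-1}$ in [10] is made in the setting of sufficiently large $r$ and does not distinguish the levels $r$ and $\rho$. Some such distinction is needed.

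**Question.** *Does $(L_{r,s})$ make $s^{-1}$ a Lipschitz constant for $M_r$ jointly in $(v,y)$, with no increase in $r$?* **Answer.** *Not in general.*

**Detail.** Take $n=m=1$, $f_0=0$, $F(x)=x$, $g$ the indicator of $\{0\}$, and $(\bar x,\bar y)=(0,0)$. Then $l_r(x,y)=xy+\frac r2x^2$, so $(L_{r,s})$ holds with $s=r$. Near the origin $M_r(v,y)=(v-y)/r$, and the best joint Lipschitz constant is $\sqrt2\,s^{-1}$. □
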